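\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gb}{\boldsymbol{g}}

\begin{document}

\title{A Short Proof of Existence and Structure for\\
Estimators of Log-Convex Density Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Log-convexity of a density ratio is a nonparametric model for inflated tails. D\"umbgen, M\"osching and Str\"ahl showed that the maximum likelihood estimator of the log-ratio exists, is unique, and is piecewise linear with knots separated by the observations. This paper gives a short proof. We assign one line to each observation and let these lines vary independently. The resulting finite-dimensional concave problem has a solution because its objective tends to $-\infty$ along every ray, and raising a single tangent shows that no observation is a knot. The same construction shortens the convergence proof for the associated active set algorithm. An example shows that in the isotonic model the stated bound of $n-1$ knots is valid only if a knot at the origin is not counted.
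\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a sample of real observations whose distribution $P$ is to be estimated from qualitative information alone. \citet{DMS} study maximum likelihood estimation under two assumptions of this kind.

\paragraph{Setting 1: Log-concave densities.}
The Lebesgue density of $P$ has the form $e^\theta$ with $\theta$ concave.

\paragraph{Setting 2: Tail inflation.}
The density of $P$ relative to a known distribution $P_o$ has the form $e^\theta$ with $\theta$ convex. In the original model of \citet{MP}, the data are positive and $\theta$ is isotonic as well.

\medskip

For Setting~1, existence and uniqueness of the estimator $\hat\theta$ go back to \citet{Walther}. The main theoretical result of \citet[Lemmas~2.6 and 2.7]{DMS} is the counterpart for Setting~2, together with a description of the knots of $\hat\theta$. Their proof starts from a coercivity estimate over all convex functions. It then linearizes the tails, extracts a maximizer with the Arzel\`a--Ascoli theorem, and compares it with the maximum of its tangents at the data. A further modification excludes two knots in one gap between observations, and a characterization by integrated distribution functions excludes knots at observations. We know of no other proof; \citet{Sommer} quotes the result in his analysis of the algorithm.

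Here we begin with the tangents and drop the requirement that they be tangents of a common function. This leaves $n$ unrelated lines. In place of the coercivity estimate we need only the fact that a line which is nowhere positive is constant. No compactness in a function space and no characterization of $\hat\theta$ are used, and one perturbation suffices for all statements about the knots.

The ingredients have precedents. Maxima of tangents appear in \citet{DMS} and, earlier, in \citet[Section~3.2]{SW}. The latter authors treat convex-transformed Lebesgue densities on an orthant and show that every facet of their estimator contains an observation. Our relaxation is the log-convex analogue of a device of \citet{CSS}, who compute log-concave estimators by allowing their ``tent poles'' not to touch the tent. Raising one affine piece of a convex function is the usual variation in problems of Minkowski and Alexandrov type, see \citet{GLSY}. The ray criterion for compactness is classical \citep[Section~8]{Rock}. Our contribution is the observation that the relaxation makes these tools sufficient.

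\paragraph{Outline of the paper.}
Section~\ref{sec:settings} specifies the models and states the main result, Theorem~\ref{thm:main}. Section~\ref{sec:active} states the error bound which justifies the active set method of \citet{DMS}. All proofs are in Section~\ref{sec:proofs}, and none of them relies on a result of that paper.

\section{The estimation problem, existence and uniqueness}
\label{sec:settings}

The data are summarized by $\hat P = \sum_{i=1}^n w_i \delta_{x_i}$, where $n \ge 2$, the observations $x_1 < \cdots < x_n$ are real, and the weights $w_i > 0$ sum to one.

\subsection{Models and target functional}

Given a measure $M$ and a class $\Theta$ of functions, we maximize
\[
	L(\theta) \ := \ \sum_{i=1}^n w_i \theta(x_i) - \int e^\theta \, dM + 1
	\ \in \ [-\infty,\infty)
\]
over $\theta \in \Theta$. Optimizing over additive constants shows that this amounts to maximum likelihood estimation under the constraint $\int e^\theta \, dM = 1$; see \citet{Silverman}.

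\paragraph{Setting 1.}
Here $M$ is Lebesgue measure, $\XX := [x_1,x_n]$, and $\Theta$ is the class of upper semicontinuous concave functions $\theta : \R \to [-\infty,\infty)$ with $\int e^\theta \, dM > 0$.

\paragraph{Setting 2A.}
Here $M = P_o$ is an atomless probability measure with support $\XX := \R$, and $\Theta$ is the class of convex functions $\R \to \R$.

\paragraph{Setting 2B.}
Here $M = P_o$ is an atomless probability measure with support $\XX := [0,\infty)$, and $\Theta$ is the class of convex functions $\R \to \R$ which are constant on $(-\infty,0]$.

\medskip

\citet{DMS} also impose a condition on the exponential moments of $P_o$. As \citet{Sommer} remarks, it plays no role for existence. We use it only in Section~\ref{sec:active}.

\subsection{Existence, uniqueness and knots of the estimator}

A \emph{knot} of a piecewise linear function is a point where its slope changes. We first recall the result of \citet{Walther}, which is needed only in Section~\ref{sec:active}.

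\begin{Lemma}
\label{lem:concave}
In Setting~1, $L$ has exactly one maximizer $\hat\theta$ in $\Theta$. It is linear on each interval $[x_i,x_{i+1}]$ and equals $-\infty$ outside $\XX$.
\end{Lemma}

\begin{Theorem}
\label{thm:main}
In Settings~2A and 2B, $L$ has exactly one maximizer $\hat\theta$ in $\Theta$. It is piecewise linear with $m \ge 0$ knots $\tau_1 < \cdots < \tau_m$, and
\begin{itemize}
\item[(i)] no observation is a knot;
\item[(ii)] every component of $\R \setminus \{\tau_1,\ldots,\tau_m\}$ which meets $\XX$ contains an observation.
\end{itemize}
In particular, no interval $(x_i,x_{i+1})$ contains two knots. In Setting~2A there are at most $n-1$ knots, all in $(x_1,x_n)$. In Setting~2B there are at most $n-1$ nonzero knots, all in $(x_1,x_n)$, and $\hat\theta \equiv 0$ if $m = 0$.
\end{Theorem}

By convexity, the slopes on the $m+1$ components are strictly increasing, and in Setting~2B the first of them is zero. Thus Theorem~\ref{thm:main} contains every assertion of Lemmas~2.6 and 2.7 of \citet{DMS}, with one necessary correction. Their Lemma~2.7 asserts $m \le n-1$ while counting a possible knot at $0$. The next example disproves this. The correct bound is $m \le n$, which is also how \citet[Lemma~2.2]{Sommer} restates the result.

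\begin{Example}[Two observations and two knots]
\label{ex:knots}
In Setting~2B let $P_o$ be the standard exponential distribution. Put $\tau := 2\log 3$ and
\[
	\theta_*(x) \ := \ \log(3/8) + x^+/2 + (x - \tau)^+/4 .
\]
The measure $dQ := e^{\theta_*} dP_o$ has Lebesgue density $(3/8) e^{-x/2}$ on $[0,\tau]$ and $(1/8) e^{-(x-\tau)/4}$ on $[\tau,\infty)$. Both intervals have mass $1/2$, and the conditional means are $x_1 := 2 - \log 3$ and $x_2 := 4 + 2\log 3$. Take these two points as data, with $w_1 = w_2 = 1/2$. If $\theta \in \Theta$ and $L(\theta) > -\infty$, then $v := \theta - \theta_*$ is convex on each of the two intervals. Hence Jensen's inequality gives
\[
	L(\theta) - L(\theta_*)
	\ = \ \int v \, d\hat P - \int (e^v - 1) \, dQ
	\ \le \ \int (v - e^v + 1) \, dQ \ \le \ 0 .
\]
So $\hat\theta = \theta_*$, and $m = n = 2$.
\end{Example}

\section{Convergence of the active set strategy}
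\label{sec:active}

In this section we assume for Settings~2A and 2B that
\[
	\Lambda \ := \ \Bigl\{ \lambda \in \R : \int e^{\lambda x} \, P_o(dx) < \infty \Bigr\}
\]
is open, and for Setting~2B that the observations are positive. This covers the framework in which \citet{DMS} run their algorithm.

\subsection{Candidate functions and stopping criteria}

Let $\DD$ be $\{x_2,\ldots,x_{n-1}\}$ in Setting~1, $(x_1,x_n)$ in Setting~2A, and $\{0\} \cup (x_1,x_n)$ in Setting~2B. Put $V_\tau(x) := -(x-\tau)^+$ in Setting~1 and $V_\tau(x) := (x-\tau)^+$ otherwise. For $D \subset \DD$, let $\V_D$ be the space of functions on $\XX$ spanned by the constants, the $V_\tau$ with $\tau \in D$ and, except in Setting~2B, the identity. Outside $\XX$, these functions are taken to be $-\infty$ in Setting~1 and equal to their value at $0$ in Setting~2B. We write $\V := \V_\DD$, and $D(\theta) \subset \DD$ denotes the set of knots of $\theta \in \V$. By Section~\ref{sec:settings},
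\begin{equation}
\label{eq:expansion}
	\hat\theta - \sum_{\tau \in D(\hat\theta)} \hat\beta_\tau V_\tau \ \in \ \V_\emptyset
	\quad\text{for certain numbers } \hat\beta_\tau > 0 .
\end{equation}

For $\theta \in \Theta \cap \V$ with $L(\theta) > -\infty$ and $v \in \V$, set
\[
	DL(\theta,v) \ := \ \int v \, d\hat P - \int_\XX v e^\theta \, dM ,
	\qquad
	H(\theta,v) \ := \ \int_\XX v^2 e^\theta \, dM .
\]
These integrals are finite, because $\XX$ is bounded or $\Lambda$ is open. The Newton step $u_\theta$ is the maximizer of $DL(\theta,v) - H(\theta,v)/2$ over $v \in \V_{D(\theta)}$. The algorithm never decreases $L(\theta)$, and it stops once
\[
	\delta_{\rm Newton}(\theta) \ := \ DL(\theta,u_\theta)
	\quad\text{and}\quad
	\delta_{\rm Knot}(\theta) \ := \ \sup_{\tau \in \DD} DL(\theta,V_{\tau,\theta})
\]
fall below given thresholds; an empty supremum is read as $0$. Here the $V_{\tau,\theta} \in \V$ may be any functions such that
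\begin{equation}
\label{eq:kinks}
	V_\tau - V_{\tau,\theta} \in \V_{D(\theta)}
	\quad\text{and}\quad
	|V_{\tau,\theta}(x)| \le c_o (1 + |x|) \ \text{ on } \XX ,
\end{equation}
with $c_o$ independent of $\tau$ and $\theta$. One admissible choice is $V_{\tau,\theta} = V_\tau$. Another is the family of localised kink functions of \citet[Section~A.1]{DMS}. These arise from $V_\tau$ by subtracting an element of $\V_{D(\theta)}$, and each of them equals $V_\tau$ or is bounded in modulus by $|x_1| + |x_n|$.

\subsection{Convergence}

The next two statements are Lemma~3.1 and Remark~3.2 of \citet{DMS}, with an explicit constant $C_{\rm Knot}$. For exactly locally optimal $\theta$ in Setting~2B, this constant already occurs in \citet[Lemma~4.2]{Sommer}.

\begin{Lemma}
\label{lem:convergence}
Let $C_{\rm Knot} := \sum_\tau \hat\beta_\tau$. In each setting and for each real $L_o \le L(\hat\theta)$, there is a finite constant $C_{\rm Newton}$ such that
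\[
	L(\hat\theta) - L(\theta)
	\ \le \ C_{\rm Newton} \sqrt{\delta_{\rm Newton}(\theta)}
		+ C_{\rm Knot} \, \delta_{\rm Knot}(\theta)
\]
whenever $\theta \in \Theta \cap \V$ and $L(\theta) \ge L_o$.
\end{Lemma}

\begin{Remark}
\label{rem:norm}
If $\theta_k \in \Theta \cap \V$ and $L(\theta_k) \to L(\hat\theta)$, then $\theta_k \to \hat\theta$ uniformly on $[x_1,x_n]$. In Settings~2A and 2B the slopes at $x_1$ and $x_n$ converge too.
\end{Remark}

\section{Proofs}
\label{sec:proofs}

We start with the classical ray criterion.

\begin{Lemma}
\label{lem:rays}
Let $C \subset \R^d$ be a closed convex cone, and let $G : C \to [-\infty,\infty)$ be concave and upper semicontinuous with $G(0) > -\infty$. Suppose that $G(sz) \to -\infty$ as $s \to \infty$, for each $z \in C \setminus \{0\}$. Then all sets $\{G \ge c\}$, $c \in \R$, are compact. In particular, $G$ attains its maximum.
\end{Lemma}

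\begin{proof}[\bf Proof of Lemma~\ref{lem:rays}]
We may assume that $c \le G(0)$. Then $K := \{G \ge c\}$ is closed and convex and contains $0$. If $z_k \in K$ and $|z_k| \to \infty$, pass to a subsequence with $z_k/|z_k| \to z$. Then $sz = \lim_k s z_k/|z_k| \in K$ for all $s > 0$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Put $t(x) := x$ in Setting~2A and $t(x) := x^+$ in Setting~2B. Let $\cA \subset \Theta$ be the set of \emph{lines} $a + b\,t(\cdot)$, where the slope $b$ is required to be nonnegative in Setting~2B. Note that $\Theta$ is convex and closed under finite maxima. For $\theta \in \Theta$ and $\theta'(y\,-) \le b \le \theta'(y\,+)$, the \emph{tangent} $\theta(y) + b\,(t(\cdot) - t(y))$ at $y$ belongs to $\cA$ and lies below $\theta$. For $y \in \XX$ this follows from convexity and $\theta = \theta \circ t$, and for $y \notin \XX$ the tangent is the constant $\min \theta$. Let $T(\theta) \in \cA^n$ be the tuple of tangents at $x_1,\ldots,x_n$ with slopes $\theta'(x_i\,-)$.

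\medskip\noindent
\emph{Existence.}
For an arbitrary tuple $\gb = (g_1,\ldots,g_n) \in \cA^n$, write $\max\gb$ for its pointwise maximum and define
\[
	G(\gb) \ := \ \sum_{i=1}^n w_i g_i(x_i) - \int e^{\max\gb} \, dM + 1 .
\]
Since $\max T(\theta) \le \theta$ and $g_i \le \max\gb$,
\begin{equation}
\label{eq:sandwich}
	L(\theta) \le G(T(\theta))
	\quad\text{and}\quad
	G(\gb) \le L(\max\gb)
	\qquad\text{for all } \theta \in \Theta, \ \gb \in \cA^n .
\end{equation}
So if $\gb$ maximizes $G$, then $\hat\theta := \max\gb$ maximizes $L$, and $L(\hat\theta) \ge L(0) = 0$.

The coefficients of the lines identify $\cA^n$ with a closed convex cone in $\R^{2n}$. The integrand $\max_i e^{g_i(x)}$ is convex and continuous in these coefficients. Hence $G$ is concave and, by Fatou's lemma, upper semicontinuous, and $G(0) = 0$. Now fix $\gb \ne 0$ and let $s \to \infty$. If some $g_i$ is positive somewhere, then $M(g_i > \eps) > 0$ for some $\eps > 0$. In this case the integral in $G(s\gb)$ is at least $e^{s\eps} M(g_i > \eps)$, whereas the sum is linear in $s$. Otherwise all $g_i$ are nonpositive constants, not all zero, and the sum is a negative multiple of $s$. In both cases $G(s\gb) \to -\infty$, so Lemma~\ref{lem:rays} provides a maximizer of $G$.

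\medskip\noindent
\emph{Uniqueness.}
For $\theta \in \Theta$ with $L(\theta) > -\infty$, the inequality $L((\theta + \hat\theta)/2) \le L(\hat\theta)$ can be rearranged to
\begin{equation}
\label{eq:midpoint}
	\int \bigl( e^{\theta/2} - e^{\hat\theta/2} \bigr)^2 \, dM
	\ \le \ L(\hat\theta) - L(\theta) .
\end{equation}
Thus any maximizer equals $\hat\theta$ almost everywhere, hence on $\XX$ by continuity, hence on $\R$. By \eqref{eq:sandwich}, $\max T(\hat\theta)$ is a maximizer. Therefore
\begin{equation}
\label{eq:envelope}
	\hat\theta \ = \ \max T(\hat\theta) ,
\end{equation}
which is piecewise linear with finitely many knots, all in $\XX$.

\medskip\noindent
\emph{Property (i).}
Suppose that $x_i$ is a knot. Let $g$ be a tangent of $\hat\theta$ at $x_i$ whose slope lies strictly between the two one-sided derivatives, so that $g < \hat\theta$ on $\XX \setminus \{x_i\}$. For $\eps > 0$ put $\theta_\eps := \max(\hat\theta, g + \eps) \in \Theta$. The difference $\theta_\eps - \hat\theta$ takes values in $[0,\eps]$, equals $\eps$ at $x_i$, and vanishes outside $B_\eps := \{\hat\theta < g + \eps\}$. Consequently,
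\[
	L(\theta_\eps) - L(\hat\theta)
	\ \ge \ w_i \eps - (e^\eps - 1) \int_{B_\eps} e^{\hat\theta} \, dM
	\ = \ w_i \eps - o(\eps)
	\quad\text{as } \eps \downarrow 0 ,
\]
because $B_\eps \cap \XX$ decreases to the null set $\{x_i\}$. This contradicts the maximality of $\hat\theta$.

\medskip\noindent
\emph{Property (ii).}
Let $I$ be a component which meets $\XX$. Then $I \cap \XX$ is infinite, so by \eqref{eq:envelope} the tangent at some $x_i$ agrees with $\hat\theta$ at two of its points. Hence the slope of $\hat\theta$ on $I$ is $\hat\theta'(x_i)$. By (i), $x_i$ lies in some component, and different components have different slopes. Thus $x_i \in I$.

\medskip

The remaining assertions can now be read off. By (ii), any two knots are separated by an observation, and a knot in the interior of $\XX$ has observations on both sides. By (i), such knots therefore lie in distinct intervals $(x_i,x_{i+1})$, of which there are $n-1$. If $m = 0$ in Setting~2B, then $\hat\theta$ is a constant $c$ maximizing $c - e^c$, so $c = 0$.
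\end{proof}

This completes the proof of the main result. The rest of the section concerns Setting~1 and the algorithm.

\begin{proof}[\bf Proof of Lemma~\ref{lem:concave}]
If $L(\theta) > -\infty$, the linear interpolant of $\theta$ at $x_1,\ldots,x_n$ belongs to $\Theta \cap \V$ and lies below $\theta$. So it suffices to maximize $L$ on the closed convex cone $\Theta \cap \V$ in $\V \cong \R^n$, where $L$ is finite, concave and continuous. A nonzero $v \in \V$ is positive on some interval or satisfies $\sum_i w_i v(x_i) < 0$. As before, $L(sv) \to -\infty$ in both cases, and Lemma~\ref{lem:rays} yields a maximizer $\hat\theta$. Inequality \eqref{eq:midpoint} remains valid, so any other maximizer agrees with $\hat\theta$ almost everywhere. By concavity and upper semicontinuity, it agrees with $\hat\theta$ everywhere.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:convergence}]
Like \citet{DMS}, we combine concavity with the Cauchy--Schwarz inequality, but we apply the latter to a single function. By \eqref{eq:expansion} and \eqref{eq:kinks},
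\[
	v \ := \ \hat\theta - \theta - \sum_{\tau} \hat\beta_\tau V_{\tau,\theta}
	\ \in \ \V_{D(\theta)} .
\]
The Newton step satisfies $DL(\theta,\eta) = \int_\XX u_\theta \eta \, e^\theta \, dM$ for all $\eta \in \V_{D(\theta)}$, and in particular $\delta_{\rm Newton}(\theta) = H(\theta,u_\theta)$. Hence
\begin{align*}
	L(\hat\theta) - L(\theta) \ \le \ DL(\theta,\hat\theta - \theta) \
	&= \ DL(\theta,v) + \sum_\tau \hat\beta_\tau DL(\theta,V_{\tau,\theta}) \\
	&\le \ \sqrt{H(\theta,v) \, \delta_{\rm Newton}(\theta)}
		+ C_{\rm Knot} \, \delta_{\rm Knot}(\theta) .
\end{align*}
It remains to bound $H(\theta,v)$ uniformly in $\theta$. In Setting~1 this is immediate, because $\XX$ is bounded and $\{\theta \in \Theta \cap \V : L(\theta) \ge L_o\}$ is compact by the preceding proof.

In Settings~2A and 2B, \eqref{eq:sandwich} shows that $T(\theta)$ lies in the compact set $K := \{G \ge L_o\}$. Let $b_-$ and $b_+$ be the smallest and the largest slope occurring in a tuple from $K$. Both belong to $\Lambda$, since $G(\gb) > -\infty$ forces $\int e^{g_i} \, dM < \infty$ for all $i$. The value $\theta(x_1)$ is uniformly bounded, and because $\theta \in \Theta \cap \V$, all slopes of $\theta$ on $\XX$ lie in $[\theta'(x_1),\theta'(x_n)] \subset [b_-,b_+]$. Together with \eqref{eq:kinks}, this gives
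\[
	H(\theta,v) \ \le \ c \int (1 + |x|)^2 \bigl( e^{b_- x} + e^{b_+ x} \bigr) \, P_o(dx)
\]
with $c$ independent of $\theta$. The integral is finite because $\Lambda$ is open.
\end{proof}

\begin{proof}[\bf Proof of Remark~\ref{rem:norm}]
By \eqref{eq:midpoint}, every subsequence of $(\theta_k)$ has a further subsequence which converges to $\hat\theta$ almost everywhere, and thus on a dense subset of $\XX$. In Setting~1 this implies uniform convergence, since all functions involved are linear on each $[x_i,x_{i+1}]$. For the other settings we use a standard fact \citep[Theorems~10.8 and 24.5]{Rock}: if finite convex functions on an open interval converge on a dense subset to a finite convex function, then they converge locally uniformly, and their one-sided derivatives converge wherever the limit is differentiable. This applies on the interior of $\XX$, which contains $[x_1,x_n]$, and $\hat\theta$ is differentiable at $x_1$ and $x_n$ by Theorem~\ref{thm:main}(i).
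\end{proof}

\end{document}
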